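\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\PMC{\textsf{PMC}\xspace}
\def\CTL{\textsf{CTL}\xspace}
\def\LTL{\textsf{LTL}\xspace}
\def\CTLS{\ensuremath{\textsf{CTL}^{*}}\xspace}
\def\ECTL{\textsf{ECTL}\xspace}
\def\ECTLS{\ensuremath{\textsf{ECTL}^{*}}\xspace}
\def\OPD{\textsf{OPD}\xspace}
\def\OPDS{\textsf{OPDs}\xspace}
\def\VPS{\textsf{VPS}\xspace}
\def\MSO{\textsf{MSO}\xspace}
\newcommand{\EXP}[1]{\textsc{#1Exptime}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Rel}{\mathbin{\widetilde{\mathsf{U}}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
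\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\en}{\mathsf{en}}
\newcommand{\Exit}{\mathsf{Exit}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\start}{{\vdash}}
\newcommand{\tpl}[1]{\langle #1\rangle}

\title{Pushdown module checking with a hidden stack of visible depth:\\ the decidable quantifier patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study module checking of open pushdown systems whose environment sees the depth of the stack, but only part of its content and of the control state. For \CTL this problem is known to be undecidable. We show that one can nevertheless decide whether some environment enforces a \emph{guarded} formula. Guarded formulas include all conjunctions of \LTL properties with possibility properties such as $\A\G(r\rightarrow\E\F p)$. The problem is in \EXP{3} for every fixed guarded formula, and it is \EXP{3}-complete for $\A\G(r\rightarrow\E\F p)$. We then classify the fragments defined by subword-closed sets of path quantifier nestings. For \CTL and \CTLS, module checking with visible stack depth is decidable exactly when all allowed nestings lie in $\A^{*}\cup\{\E,\A\E\}$. For the $\E\F$-fragment, with or without next operators, it is decidable exactly when no $\E$ may occur in the scope of another $\E$. The main tool is a solution of pushdown games in which the players can overwrite one track of the entire stack. It also shows that model checking the same systems against the single-observer epistemic $\mu$-calculus with synchronous perfect recall is \EXP{3}-complete.
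\end{abstract}

\section{Introduction}

\noindent\textbf{Verification of open systems.} The environment of an open system can disable some of the system's transitions. Each environment thus cuts a subtree out of the computation tree, called a \emph{strategy tree}. \emph{Module checking} \cite{KVW01} asks whether all strategy trees satisfy a branching-time formula. Its complement is a \emph{control problem}: does some strategy tree satisfy the negated formula? Under imperfect information \cite{KV97}, computations that look alike to the environment must be kept or cut together. The typical branching-time requirements are possibility properties. For instance, $\A\G(r\rightarrow\E\F p)$ says that whenever a request is made, it can still be granted. The nonblocking requirement of supervisory control \cite{RW87} is a special case.\vspace{0.2cm}

\noindent\textbf{Pushdown module checking.} Open recursive programs are modeled by open pushdown systems (\OPDS). With perfect information, pushdown module checking (\PMC) against \CTL is \EXP{2}-complete, and its program complexity, that is, its complexity for a fixed formula, is \EXP{}-complete \cite{BMP10}. With imperfect information the problem is undecidable, but it becomes decidable if the whole stack is visible \cite{AMV07,ALMSV13}. The program complexity is then \EXP{2}-complete \cite{Boz11}. The later extension to strategy logic and higher-order stacks also assumes a visible stack \cite{MMS20}.

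This assumption exposes the local variables of all suspended procedures. It is more natural to let the environment see when calls and returns happen, but not the data that they save and restore. This is the case of \emph{visible stack content depth}. Bozzelli \cite{Boz11} proved that \PMC remains undecidable in this case, already for formulas built from $\E\F$, $\E\X$ and their duals. She also gave two positive results. For universal formulas, \PMC is ordinary model checking. For existential \CTL formulas, it is decidable provided that the \OPD is \emph{stable} and has no system configurations; it then suffices to consider environments that allow a single sequence of observations. Besides these, linear-time control objectives can be handled by visibly pushdown games \cite{LMS04}. None of these results covers $\A\G\,\E\F p$ or its negation.

Other work on partly hidden stacks treats players without memory \cite{CSW17}, or logics that compare finitely many executions with synchronized stacks \cite{BZCV23,KWZ26}. The latter logics have no quantifier over environments and no fixed points through knowledge operators.\vspace{0.2cm}

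\noindent\textbf{Our contribution.} All our results concern \OPDS with visible stack content depth. The control state and the stack symbols may be hidden in any way.
\begin{itemize}
\item The control problem is decidable for \emph{guarded} formulas, which include $\A\lambda\wedge\A\G\chi$ for every \LTL formula $\lambda$ and every existential \CTLS formula $\chi$. It is in \EXP{3} for each fixed guarded formula. If there is no \LTL part and a solution exists, then there is a most permissive one, and a deterministic visibly pushdown automaton implements it (Theorem~\ref{thm:guarded}).
\item The bound is optimal. \PMC against the fixed formula $\E\F(r\wedge\A\G\neg p)$ is \EXP{3}-complete, even for stable \OPDS without system states (Theorem~\ref{thm:lower}). So hiding the stack content costs a further exponential over hiding the control state.
\item Model checking against the full epistemic $\mu$-calculus, for one observer with synchronous perfect recall, is \EXP{3}-complete (Theorem~\ref{thm:epistemic}). Decidability was known for finite-state systems; see \cite{BDE13}.
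\item We determine which subword-closed sets of path quantifier nestings give a decidable \PMC problem. We do so for \CTLS, for \CTL, and for the $\E\F$-fragment with or without next operators (Theorem~\ref{thm:frontier}). Each logic has a largest decidable fragment of this kind.
\end{itemize}

The difficulty is that unboundedly many stacks are compatible with one sequence of observations, and each of them needs its own witness for a possibility property. However, witnesses for different stacks can be merged by taking unions. This leads to a game that carries only one hidden stack, which the opponent may replace at any time by another compatible one. Such a replacement is not a pushdown operation, and we show in Section~\ref{sec:games} how to solve games that allow it.

Our solution extends the method of claims of Walukiewicz \cite{Wal01} and uses the stair conditions of \cite{LMS04}. Operations on the whole stack were studied for one-player reachability by Uezato and Minamide \cite{UM13}. A player who must offer a witness, which the opponent may abandon, appears in obliging games \cite{CHL10}. Disjunctions are restricted as in our guarded formulas in \cite{Mai00} and, for finite-state control, in \cite{HRF17}.

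\section{Preliminaries}

\subsection{Open pushdown systems with visible stack content depth}

A \emph{pushdown alphabet} $\Sigma$ is partitioned into calls, returns and internal letters. A word is \emph{legal} if no prefix has more returns than calls. The \emph{height} $h(u)$ of a finite legal word $u$ is its number of calls minus its number of returns. A legal word of height $0$ is \emph{well-matched}. A \emph{tree over $\Sigma$} is a nonempty prefix-closed set $U\subseteq\Sigma^{*}$ without maximal elements. A \emph{branch} of $U$ is an infinite word whose finite prefixes are in $U$. We write $u^{-1}U=\{v\mid uv\in U\}$.

A \emph{visibly pushdown system} (\VPS) \cite{AM04} is a tuple $\tpl{\Sigma,Z,Z_0,\Gamma,\Delta}$ with finite sets of states $Z$, initial states $Z_0$, stack symbols $\Gamma\neq\emptyset$ and transitions $\Delta$. Each transition reads one letter. It pushes a specified symbol on a call, pops a specified symbol on a return, and ignores the stack on an internal letter. A \emph{configuration} is a pair $(z,\alpha)\in Z\times\Gamma^{*}$, with the top of the stack on the right. Unless stated otherwise, runs start in $Z_0\times\{\varepsilon\}$. The \emph{trace} of a run is the word that it reads. A configuration is \emph{reachable on $u$} if some run with trace $u$ ends in it. Its stack then has length $h(u)$. A \emph{deterministic} \VPS has exactly one run on each legal word.

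An \emph{\OPD with visible stack content depth}, from now on simply an \OPD, is a \VPS $\cS=\tpl{\Sigma,Q,\{q_0\},\Gamma,\Delta}$ with a labeling $\mu:Q\rightarrow 2^{AP}$ and a partition of $Q$ into \emph{environment} and \emph{system} states. The environment observes the trace and nothing else. Let $\en(q)$ be the set of letters on the transitions leaving $q$. We make two requirements.
\begin{itemize}
\item Runs with the same trace agree on whether they end in an environment state.
\item If $(q,\alpha)$ is reachable, then $\en(q)\neq\emptyset$, and each letter of $\en(q)$ can be read from $(q,\alpha)$.\footnote{So there are no terminal configurations. These can be redirected to an observable sink, with the temporal operators relativized to the positions before the sink. This preserves all the fragments considered below.}
\end{itemize}
The last condition can always be met by copying the top stack symbol into the state, and we leave this step implicit when we construct \OPDS. An \OPD is \emph{stable} if runs with the same trace end in states with the same set $\en(q)$.

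This is the model of \cite{Boz11}, up to polynomial translations. There, control states and stack symbols have visible parts. When the depth is visible, seeing the visible parts of successive configurations is the same as seeing one letter per transition. That letter gives the change of depth, the visible part of the new state and, for a push, the visible part of the pushed symbol. Conversely, one can make the last letter and the kind of a state its visible part, and give all stack symbols the same nonempty visible part.

The \emph{computation tree} of $\cS$ consists of its finite runs, ordered by extension and labeled through $\mu$. For a tree $U$ of legal words, let $T_U$ consist of the runs whose trace is in $U$. We call $T_U$ a \emph{strategy tree} if each of its nodes has a child in $T_U$, and each of its nodes that ends in a system state has all its children in $T_U$.

\subsection{Specifications}

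Formulas of \CTLS are in positive normal form, with temporal operators $\X$, $\mathsf{U}$ and $\Rel$. A path satisfies $\varphi\Rel\varphi'$ if each position where $\varphi'$ fails is strictly preceded by one where $\varphi$ holds. The fragment \ECTLS has no quantifier $\A$. We write $\lambda(\varphi_1,\ldots,\varphi_k)$ for a negation-free \LTL formula with the state formulas $\varphi_i$ as atoms. The fragments $\CTL(\E\F,\A\G)$ and $\CTL(\E\F,\E\X,\A\G,\A\X)$ use only the listed modalities.

Given $\cS$ and $\varphi$, the problem \PMC asks whether every strategy tree of $\cS$ satisfies $\varphi$. The \emph{control problem} asks whether some strategy tree does. Thus \PMC for $\varphi$ is the complement of the control problem for $\neg\varphi$. We define \emph{guarded} formulas $\psi$ and \emph{$\exists$-guarded} formulas $\theta$ by
\begin{align*}
\psi&::=\chi\mid\A\lambda\mid\psi\wedge\psi\mid\eta\vee\psi\mid\A\X\psi\mid\A\G\psi,\\
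\theta&::=\psi\mid\E\lambda(\psi_1,\ldots,\psi_k)\mid\theta\wedge\theta\mid\theta\vee\theta\mid\E\X\theta\mid\E\F\theta .
\end{align*}
In the first line, $\chi$ is an \ECTLS state formula, $\lambda$ is an \LTL formula, and $\eta$ is propositional.

A position of an infinite run or play is a \emph{step} if no later position has a shorter stack. There are always infinitely many steps. A \emph{stair parity condition} gives priorities to states, and requires the least priority that occurs at infinitely many steps to be even. We use the following result.

\begin{proposition}[\cite{LMS04}]\label{prop:lms}
Given a \VPS with a B\"uchi condition, one can compute in exponential time a deterministic \VPS with a stair parity condition that accepts the same legal infinite words.
\end{proposition}

\section{Pushdown games with overwriting}\label{sec:games}

An \emph{overwriting game} $\cG$ is a game of perfect information between Eve and Adam. It has a finite set $S$ of states with priorities, and two finite nonempty alphabets $D$ and $\Gamma$. A position is a triple $(s,d,\alpha)\in S\times D^{*}\times\Gamma^{*}$ with $|d|=|\alpha|$. We call $d$ the \emph{public track}, $\alpha$ the \emph{private track}, and their length the \emph{height}. There are four kinds of states.
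\begin{itemize}
\item A \emph{choice} state has an owner and a set of successor states. The owner picks one, and loses if there is none. The tracks do not change.
\item A \emph{push} state $s$ leads from $(s,d,\alpha)$ to $(s^{+},d\delta_s,\alpha\gamma_s)$, where $s^{+},\delta_s,\gamma_s$ depend only on $s$.
\item A \emph{pop} state $s$ leads from $(s,d\delta,\alpha\gamma)$ to $(\rho(s,\delta,\gamma),d,\alpha)$, for a given function $\rho$. At height $0$, Eve loses. The set of pop states is $S_{pop}$.
\item An \emph{overwrite} state $s$ has an owner, who picks any $\alpha'\in\Gamma^{|d|}$. The next position is $(s^{+},d,\alpha')$.
\end{itemize}
Eve wins an infinite play if it satisfies the stair parity condition. Removing a finite prefix of a play does not change the winner.

\begin{theorem}\label{thm:games}
Given an overwriting game, one can compute in doubly exponential time a deterministic finite automaton over $D\times\Gamma$ which, after reading $(d,\alpha)$, outputs the set of states $s$ such that Eve wins from $(s,d,\alpha)$.
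\end{theorem}

We reduce $\cG$ to a finite parity game $\cH$. A stack is represented by the set $R$ of states from which Eve is willing to pop it. To account for overwriting, we also keep the family $\cF$ of the sets that arise from all private tracks of the current height.\vspace{0.15cm}

\noindent\textbf{The finite game $\cH$.} The \emph{main} vertices are the triples $(s,R,\cF)$ with $R\in\cF\subseteq 2^{S_{pop}}$. Such a vertex has the priority of $s$. The moves depend on the kind of $s$.
\begin{itemize}
\item At a choice state, the owner picks a successor as in $\cG$. The sets $R$ and $\cF$ do not change.
\item At an overwrite state, the owner picks $R'\in\cF$ and moves to $(s^{+},R',\cF)$.
\item At a pop state the play ends, and Eve wins iff $s\in R$.
\item At a push state, Eve announces a function $f:\cF\times\Gamma\rightarrow 2^{S_{pop}}$. Adam may then \emph{enter}, moving to $(s^{+},f(R,\gamma_s),\mathrm{range}(f))$. Or he may \emph{skip}: he picks $R'\in\cF$, $\gamma\in\Gamma$ and $t\in f(R',\gamma)$, and moves to $(\rho(t,\delta_s,\gamma),R',\cF)$.
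\end{itemize}
The auxiliary vertices that follow an announcement have a priority larger than all others. Put
\[
R(d,\alpha)=\{t\in S_{pop}\mid\text{Eve wins from }(t,d,\alpha)\},\qquad
\cF(d)=\{R(d,\alpha)\mid\alpha\in\Gamma^{|d|}\}.
\]

\begin{lemma}\label{lem:finite}
Eve wins $\cG$ from $(s_0,d_0,\alpha_0)$ iff she wins $\cH$ from $(s_0,R(d_0,\alpha_0),\cF(d_0))$.
\end{lemma}
\begin{proof}
\emph{From $\cH$ to $\cG$.} Let $\tau$ be a winning strategy in $\cH$, and let $n=|d_0|$. For each $i$ between $n$ and the current height, Eve stores a surjection $\kappa_i:\Gamma^{i}\rightarrow\cF_i$. She starts with $\kappa_n=R(d_0,\cdot)$ and $\cF_n=\cF(d_0)$. The \emph{shadow} of a position $(s,d,\alpha)$ of height $i$ is $(s,\kappa_i(\alpha),\cF_i)$. A \emph{completed call} consists of the positions after a push position, up to and including the matching pop position. Eve keeps the following invariant: if the completed calls are deleted from the play so far, then the shadows of the remaining positions are the main vertices of a $\tau$-play.

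At her choice states she follows $\tau$. At her overwrite states, $\tau$ picks some $R'\in\cF_i$, and she writes a preimage of $R'$ under $\kappa_i$. Adam's choices are also moves of $\cH$. If he writes $\alpha'$, the corresponding move is $\kappa_i(\alpha')$.

At a push from height $i$, let $f_i$ be the announcement of $\tau$. Eve sets $\kappa_{i+1}(\alpha\gamma)=f_i(\kappa_i(\alpha),\gamma)$. This is a surjection onto $\cF_{i+1}=\mathrm{range}(f_i)$, and the next shadow is the one obtained by entering.

Consider a pop position $(t,d\delta,\alpha\gamma)$ of height $i+1>n$. Its shadow lies on a $\tau$-play, so $t\in\kappa_{i+1}(\alpha\gamma)=f_i(\kappa_i(\alpha),\gamma)$. The symbol $\delta$ is the one written by the matching push, because the public track is never overwritten. So the next shadow is obtained from the shadow of that push by skipping with $\kappa_i(\alpha)$, $\gamma$ and $t$. The invariant is preserved.

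If a pop position $(t,d_0,\alpha)$ of height $n$ is reached, then $t\in R(d_0,\alpha)$, and Eve switches to a winning strategy from there. By the invariant she is never stuck at a choice state. In any remaining infinite play, the positions that are never deleted are exactly the steps. Their shadows form a $\tau$-play, so Eve wins.

\emph{From $\cG$ to $\cH$.} Let $\sigma$ be a winning strategy in $\cG$. Let $\pi$ be a finite $\sigma$-play ending with public track $d$, and let $\alpha'\in\Gamma^{|d|}$. Define $\Exit(\pi,\alpha')$ as the set of $t\in S_{pop}$ such that $\pi$ can be continued to $(t,d,\alpha')$ by zero or more moves that agree with $\sigma$ and never go below height $|d|$. These sets can only shrink when $\pi$ is continued to another position of height $|d|$ without going below that height.

At a vertex $(s,R,\cF)$, Eve stores a $\sigma$-play $\pi$ ending in some $(s,d,\alpha)$, and a surjection $\kappa:\Gamma^{|d|}\rightarrow\cF$, such that
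\[
\kappa(\alpha)=R\qquad\text{and}\qquad\Exit(\pi,\alpha')\subseteq\kappa(\alpha')\ \text{ for all }\alpha'\in\Gamma^{|d|}.
\]
Initially $\kappa=R(d_0,\cdot)$. This is correct because all positions on $\sigma$-plays are winning.

At choice and overwrite states she extends $\pi$ by one move and keeps $\kappa$. Her own moves come from $\sigma$, and writing $\alpha'$ becomes the move $\kappa(\alpha')$. A set $R'$ picked by Adam is translated into a preimage under $\kappa$. At a pop state we have $s\in\Exit(\pi,\alpha)\subseteq R$, so Eve wins.

At a push state, let $\pi^{+}$ be $\pi$ extended by the push. Eve announces
\[
f(R',\gamma)=\bigcup\{\Exit(\pi^{+},\alpha'\gamma)\mid\kappa(\alpha')=R'\}.
\]
If Adam enters, she stores $\pi^{+}$ and the map $\alpha'\gamma\mapsto f(\kappa(\alpha'),\gamma)$, which satisfy the invariant. Suppose that he skips with $R',\gamma,t$. Then $t\in\Exit(\pi^{+},\alpha'\gamma)$ for some $\alpha'$ with $\kappa(\alpha')=R'$. Eve continues $\pi^{+}$ accordingly to $(t,d\delta_s,\alpha'\gamma)$, performs the pop, and keeps $\kappa$. The invariant holds again.

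Eve is never stuck, since $\sigma$ is winning. An infinite play of $\cH$ yields an infinite $\sigma$-play, whose steps are exactly the last positions of the stored plays. So Eve wins in $\cH$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:games}.} At each vertex there are at most $2^{|S||\Gamma|2^{|S|}}$ announcements. So $\cH$ has doubly exponential size and at most $|S|+1$ priorities, and it can be solved in doubly exponential time. Let $N(R,\cF,\delta,\gamma)$ be the set of $t\in S_{pop}$ such that Eve wins $\cH$ from $(\rho(t,\delta,\gamma),R,\cF)$. We have $R(\varepsilon,\varepsilon)=\emptyset$ and $\cF(\varepsilon)=\{\emptyset\}$. By Lemma~\ref{lem:finite},
\begin{align*}
R(d\delta,\alpha\gamma)&=N(R(d,\alpha),\cF(d),\delta,\gamma),\\
\cF(d\delta)&=\{N(R',\cF(d),\delta,\gamma')\mid R'\in\cF(d),\ \gamma'\in\Gamma\}.
\end{align*}
Hence a deterministic automaton can maintain $(R(d,\alpha),\cF(d))$. Lemma~\ref{lem:finite} gives its output.\qed\vspace{0.2cm}

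The next two lemmas are used to construct overwriting games.

\begin{lemma}\label{lem:conditions}
Theorem~\ref{thm:games} also holds if Eve's objective is an ordinary parity condition, or the conjunction of a stair parity condition and an ordinary B\"uchi condition.
\end{lemma}
\begin{proof}
We add polynomially many bookkeeping values to the state and the public track. For an ordinary parity condition, the state records the least priority seen since the last pending push. A push saves this value on the public track and restarts it. After a pop, the new position gets the minimum of its own priority and the recorded value, and the recorded value is merged with the saved one. From some point on, each step then carries the least priority seen since the previous step.

In the second case, the same construction turns the B\"uchi condition into a B\"uchi condition on steps. The conjunction is recognized by a deterministic parity automaton reading the steps. At a B\"uchi step it emits the least priority seen since the previous B\"uchi step, and otherwise it emits a large odd number. We run it on the steps by saving its state at each push and resuming from that state after the matching pop.

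In both cases, the bookkeeping values of the starting position do not affect the winner.
\end{proof}

Let $\cA$ be a \VPS. For a well-matched word $w$, let $\Sum(w)$ be the set of pairs $(z,z')$ such that $\cA$ can go from $(z,\varepsilon)$ to $(z',\varepsilon)$ reading $w$. A legal word factors uniquely as $u=w_0c_1w_1\cdots c_nw_n$, with calls $c_i$ and well-matched words $w_i$. The \emph{summary system} of $\cA$ is the deterministic \VPS of exponential size used for determinization in \cite{AM04}. After reading $u$, its state stores $\Sum(w_n)$, and its $i$-th stack symbol stores $\Sum(w_{i-1})$ and $c_i$. We also let it record whether its stack is empty.

\begin{lemma}\label{lem:select}
Suppose that the state and the public track of an overwriting game store the configuration of the summary system after $u$. Then the following move can be implemented with an increase in size by a factor exponential in $|\cA|$: a designated player selects a configuration $(z,\alpha)$ of $\cA$ reachable on $u$, with $z$ placed in the state and $\alpha$ on the private track.
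\end{lemma}
\begin{proof}
The player picks any state $z$ and writes any $\alpha=\gamma_1\cdots\gamma_n$. The opponent either accepts, and the game goes on, or objects. An objection starts the following finite endgame. The selecting player names $z'$ with $(z',z)\in\Sum(w_n)$. If $n=0$, he wins iff $z'$ is initial. Otherwise the stack is popped, which reveals $\Sum(w_{n-1})$, $c_n$ and $\gamma_n$. He must then name a transition that reads $c_n$, pushes $\gamma_n$ and leads from some $z''$ to $z'$. The endgame continues with $z''$ and $n-1$.

He can win this endgame iff $(z,\alpha)$ is reachable on $u$. So a false selection loses, and so does an objection to a true one.
\end{proof}

\section{Pushdown module checking and guarded formulas}

\subsection{Upper bounds}

\begin{theorem}\label{thm:guarded}
For \OPDS with visible stack content depth, the control problem for guarded formulas is in \EXP{4}. It is in \EXP{3} for each fixed guarded formula, and also for guarded \CTL formulas given as input.

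Suppose that $\psi$ is a guarded formula built without the rule $\A\lambda$, and that some strategy tree satisfies it. Then there is a largest such strategy tree. It has the form $T_U$, where $U$ is recognized by a deterministic \VPS with final states that is computable within the same time bounds.
\end{theorem}

We first state the problem in terms of automata and solve it with an overwriting game. We then translate guarded formulas into this form.\vspace{0.15cm}

\noindent\textbf{Preliminary step: obligation systems.} An \emph{obligation system} $\cA$ is a \VPS with a B\"uchi condition in which each state $z$ has a \emph{rank} in $\mathbb{N}$ and a set of \emph{clauses}. Transitions do not increase the rank. A clause of $z$ is a possibly empty set of states of rank smaller than that of $z$. For a tree $V$ over $\Sigma$, we define two notions by induction on the rank.
\begin{itemize}
\item $V$ \emph{serves} $(z,\alpha)$ if each clause of $z$ contains a state $z'$ such that $V$ fulfills $(z',\alpha)$.
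\item $V$ \emph{fulfills} $(z,\alpha)$ if there is an accepting run from $(z,\alpha)$ on a branch of $V$ such that, for each finite prefix $v$ of the branch, $v^{-1}V$ serves the configuration of the run after $v$. We call this run a \emph{witness}.
\end{itemize}
Both notions are preserved when $V$ grows. Let $u$ be a legal word. A tree $V$ is a \emph{solution after $u$} if all words of $uV$ are legal and
\begin{itemize}
\item[(S1)] for each branch $\xi$ of $V$, the system $\cA$ does \emph{not} accept $u\xi$;
\item[(S2)] for each $v\in V$, the tree $v^{-1}V$ serves all configurations reachable on $uv$.
\end{itemize}
Thus runs from initial states detect violations and raise obligations, while runs from members of clauses discharge obligations.

If $V$ is a solution after $u$ and $v\in V$, then $v^{-1}V$ is a solution after $uv$. A nonempty finite union of solutions after $u$ is again one, because each branch of the union is a branch of one of its members.

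Fix a subalphabet $\Sigma_0\subseteq\Sigma$; until Section~\ref{sec:frontier} we only need $\Sigma_0=\Sigma$. Write $\Sol(u)$ if there is a solution $V\subseteq\Sigma_0^{*}$ after $u$. For $|\alpha|=h(u)$, write $\Win(u,z,\alpha)$ if some such solution fulfills $(z,\alpha)$. We may assume that $\cA$ has a non-initial accepting state $\top$ of rank $0$, without clauses, which loops on all letters and all stack symbols. Then $\Sol(u)$ is equivalent to $\Win(u,\top,\alpha)$, for any $\alpha$ of length $h(u)$.

\begin{proposition}\label{prop:win}
Given $\cA$ and $\Sigma_0$, one can compute in triply exponential time a deterministic \VPS $\cD$ and a deterministic finite automaton with the following property. If $\cD$ reaches $(y,d)$ on $u$, then $\Win(u,z,\alpha)$ can be read off from $y$, $z$ and the output of the automaton on $(d,\alpha)$.
\end{proposition}
\begin{proof}
Consider a game whose positions consist of a legal word, the \emph{history}, and a configuration of $\cA$ of the same height, the \emph{token}. A round has three phases.
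\begin{enumerate}
\item Adam may \emph{restart}, once. He then replaces the token by any configuration reachable on the history.
\item Adam may \emph{descend} any number of times, and must do so at least once if he has just restarted. In a descent he picks a clause of the token's state, and Eve replaces that state by a member of the clause.
\item Eve moves the token along a transition that reads a letter of $\Sigma_0$. This letter is appended to the history.
\end{enumerate}
A player who must move and cannot loses. Eve wins an infinite play if $\cA$ does not accept the limit of the histories, and infinitely many rounds contain a restart or end with the token in an accepting state. Descents lower the rank, so each round can be played in only finitely many ways.\vspace{0.1cm}

\noindent\textbf{Claim.} Eve wins from history $u$ and token $(z,\alpha)$ iff $\Win(u,z,\alpha)$.\vspace{0.1cm}

Let $V\subseteq\Sigma_0^{*}$ be a solution after $u$ that fulfills $(z,\alpha)$. At the start of each round, Eve has a history $uv$ with $v\in V$, and a witness for the token in $v^{-1}V$. Whenever Adam descends, $v^{-1}V$ serves the token. This follows from (S2) just after a restart, and from the witness otherwise. So Eve can pick a fulfilled member of the clause, together with a new witness. In phase 3 she follows her current witness. By (S1), the limit history is not accepted. If there are finitely many restarts, then there are finitely many descents, so she eventually follows one accepting run. Hence she wins.

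Conversely, let $\sigma$ be a winning strategy. Let $V$ be the set of words $v$ such that $uv$ is the history at the start of a round in some $\sigma$-play. Eve is never stuck, so $V$ is a tree. The words of $uV$ are legal, since the token always has the height of the history.

Let $\xi$ be a branch of $V$. Consider the $\sigma$-plays that consist of complete rounds and whose history is a prefix of $u\xi$. They form an infinite, finitely branching tree. By K\"onig's lemma, $u\xi$ is the limit history of a $\sigma$-play. This gives (S1).

Next, suppose that a $\sigma$-play has history $uv$ and token $c$, either at the start of a round or just after a descent. We show by induction on the rank that $v^{-1}V$ fulfills $c$. If Adam never restarts or descends again, then $\sigma$ produces an accepting run from $c$ on a branch of $v^{-1}V$. At each configuration of this run, he could have descended with any clause. The answer of $\sigma$ has smaller rank, so it is fulfilled by the induction hypothesis. The run is therefore a witness. In particular, $V$ fulfills $(z,\alpha)$.

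Finally, for $v\in V$, Adam can restart with any configuration reachable on $uv$ and descend with any of its clauses. By the previous paragraph, the answer of $\sigma$ is fulfilled by $v^{-1}V$. This gives (S2) and proves the claim.\vspace{0.1cm}

It remains to present the game as an overwriting game. Apply Proposition~\ref{prop:lms} to $\cA$ and add $1$ to all priorities, so that the result accepts the legal words that $\cA$ rejects. Let $\cD$ be its product with the summary system. The state and the public track store the configuration of $\cD$ after the history. The state also stores the phase and the token's state. The private track stores the token's stack.

Restarts are implemented by Lemma~\ref{lem:select}. In phase 3, the token and $\cD$ read the same letter, so they push and pop together. Eve loses if she picks a return transition that does not match the private track. Each state has the priority of its $\cD$-component. The positions with history $w$ are steps of the play iff the position after $w$ is a step of the run of $\cD$. So Eve's objective is the conjunction of a stair parity condition and a B\"uchi condition. The game has exponential size, and Lemma~\ref{lem:conditions} applies.
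\end{proof}

\noindent\textbf{From formulas to obligation systems.} Let $U$ be a tree of legal words and $u\in U$. We say that $U$ \emph{respects} a configuration $c$ at $u$ if two conditions hold. First, no run from $c$ on a branch of $u^{-1}U$ is accepting. Second, for each $v\in u^{-1}U$, the tree $(uv)^{-1}U$ serves all configurations reached from $c$ on $v$. So $U$ is a solution after $\varepsilon$ iff it respects all initial configurations at $\varepsilon$.

\begin{lemma}\label{lem:translate}
Given an \OPD $\cS$ and a finite set $\Psi$ of guarded formulas, one can construct an obligation system, with initial states left unspecified, that has states $[str,q]$ and $[\psi,q]$ for $q\in Q$ and $\psi\in\Psi$, and satisfies the following for every tree $U$ of legal words.
\begin{itemize}
\item[(a)] $T_U$ is a strategy tree iff $U$ respects $([str,q_0],\varepsilon)$ at $\varepsilon$.
\item[(b)] If $T_U$ is a strategy tree, then a node with trace $u$ and last configuration $(q,\alpha)$ satisfies $\psi$ iff $U$ respects $([\psi,q],\alpha)$ at $u$.
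\end{itemize}
The construction is polynomial in $\cS$ and exponential in $\Psi$. It is polynomial in both if $\Psi\subseteq\CTL$.
\end{lemma}
\begin{proof}
The stack alphabet is that of $\cS$. To \emph{follow} a transition of $\cS$ means to read the same letter and perform the same stack operation.

For each letter $a$, add a state $z_a$ of rank $0$, without clauses, that reads only $a$ and moves to $\top$, for every stack symbol. If $|\alpha|=h(u)$, then $u^{-1}U$ fulfills $(z_a,\alpha)$ iff $ua\in U$. The state $[str,q]$ follows each transition from $q$ to $q'$ into $[str,q']$. For a system state $q$, it has a clause $\{z_a\}$ for each $a\in\en(q)$. For an environment state, it has the single clause $\{z_a\mid a\in\en(q)\}$. It is not accepting. This gives (a).

For each \ECTLS subformula $\chi$ we define sets of states $I(\chi,q)$, such that a node as in (b) satisfies $\chi$ iff $u^{-1}U$ fulfills $(z,\alpha)$ for some $z\in I(\chi,q)$. For a literal, take $\{\top\}$ if it holds in $\mu(q)$, and $\emptyset$ otherwise. Every other $\chi$ is equivalent to some $\E\lambda(\chi_1,\ldots,\chi_k)$, where the $\chi_i$ are its immediate state subformulas. Here a conjunction or disjunction is simply prefixed by $\E$.

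By the standard translation \cite{VW94}, there is a B\"uchi automaton of exponential size whose states are labeled by sets of formulas $\chi_i$, with the following property. A path satisfies $\lambda$ iff the automaton has an accepting run whose labels are true at the corresponding positions. For \CTL formulas this automaton has constant size. Take its product with $\cS$. A product state $(y,q)$ has rank $|\chi|$, and a clause $I(\chi_i,q)$ for each $\chi_i$ in the label of $y$. Let $I(\chi,q)$ consist of the states $(y,q)$ with $y$ initial. The required property follows by induction on $\chi$.

We define $[\psi,q]$ by induction, for the members of $\Psi$ and their guarded subformulas. To \emph{inherit} from a state means to copy its clauses and outgoing transitions.
\begin{itemize}
\item $[\chi,q]$ has the single clause $I(\chi,q)$ and no transitions.
\item $[\A\lambda,q]$ inherits from the initial states over $q$ in the product of $\cS$ with a B\"uchi automaton for $\neg\lambda$. This product reads the labels of $\cS$ and has no clauses.
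\item $[\psi_1\wedge\psi_2,q]$ inherits from $[\psi_1,q]$ and $[\psi_2,q]$.
\item $[\eta\vee\psi,q]$ inherits from $[\psi,q]$ if $\eta$ is false in $\mu(q)$. Otherwise it has no clauses and no transitions.
\item $[\A\X\psi,q]$ follows each transition from $q$ to $q'$ into $[\psi,q']$.
\item $[\A\G\psi,q]$ inherits from $[\psi,q]$, and follows each transition from $q$ to $q'$ into $[\A\G\psi,q']$.
\end{itemize}
No state $[\psi,q]$ is accepting. These states, the states $[str,q]$ and the products for $\neg\lambda$ share one rank, larger than all others. Now (b) follows by induction on $\psi$. In the case of $\A\G\psi$, a run that stays among the states $[\A\G\psi,\cdot]$ is not accepting. Such runs reach exactly the descendants of the given node, including the node itself, and at each of them they impose the requirements of $[\psi,\cdot]$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:guarded}.} Apply Lemma~\ref{lem:translate} to $\{\psi\}$, and make $[str,q_0]$ and $[\psi,q_0]$ initial. The solutions after $\varepsilon$ are the trees $U$ such that $T_U$ is a strategy tree satisfying $\psi$. Proposition~\ref{prop:win} decides $\Sol(\varepsilon)$ within the stated bounds.

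If the rule $\A\lambda$ is not used, then no run from an initial state is accepting, so (S1) always holds. Hence the union $U$ of all solutions after $\varepsilon$ is a solution, and $T_U$ is the largest strategy tree satisfying $\psi$. We claim that $u\in U$ iff $\Sol$ holds for all prefixes of $u$. If $u\in U$ and $v$ is a prefix of $u$, then $v^{-1}U$ is a solution after $v$. Conversely, if $u\in U$ and $V$ is a solution after $ua$, then $U\cup uaV$ is a solution after $\varepsilon$, so $ua\in U$. The claim follows by induction on the length.

Fix $\gamma\in\Gamma$. A deterministic \VPS can simulate $\cD$ and store along its stack the run of the finite automaton on $(d,\gamma^{|d|})$. It then knows after each prefix whether $\Sol$ holds, so it recognizes $U$.\qed

\subsection{Program complexity}

\begin{theorem}\label{thm:lower}
For \OPDS with visible stack content depth, the control problem for $\A\G(\neg r\vee\E\F p)$, and hence \PMC against $\E\F(r\wedge\A\G\neg p)$, is \EXP{3}-complete. Hardness holds even for stable \OPDS without system states.
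\end{theorem}

The upper bound is given by Theorem~\ref{thm:guarded}. For the lower bound, fix an alternating Turing machine that decides a \EXP{3}-complete language in doubly exponential space \cite{CKS81}. We assume that all its computations halt, and that each non-halting configuration has a left and a right successor. Fix an input. Configurations are words of length $2^{2^{n}}$, where $n$ is polynomial in the length of the input. For $d\in\{L,R\}$, each symbol of the $d$-successor is given by a function $next_d$ of the three symbols around the same position, with end markers at the borders.\vspace{0.15cm}

\noindent\textbf{Preliminary step: encoding of computations.} We use nested counters in the style of \cite{Sto74}. A \emph{digit} is an $n$-bit \emph{index} followed by a \emph{value} in $\{\mathbf{0},\mathbf{1}\}$. An \emph{address} is a sequence of $2^{n}$ digits with indices $0,\ldots,2^{n}-1$. Its values spell a number, least significant digit first. A \emph{cell} is an address followed by a configuration symbol. The code $\tpl{C}$ of a configuration lists its symbols in cells with addresses $0,\ldots,2^{2^{n}}-1$. A \emph{path code} is a word
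\[
\start\,\tpl{C_0}\,t_0d_0\,\tpl{C_1}\cdots t_{\ell-1}d_{\ell-1}\,\tpl{C_\ell}.
\]
Here $C_0$ is initial and $C_\ell$ is accepting. For $i<\ell$, the configuration $C_i$ is non-halting and has type $t_i\in\{\exists,\forall\}$, and $C_{i+1}$ is its $d_i$-successor.

A \emph{pseudo code} has the same shape, but each $\tpl{C_i}$ is replaced by a \emph{block}. A block is a sequence of cells that starts with address $0$, ends at the first cell with the maximal address, and has exactly one symbol carrying a machine state. The first block spells the initial configuration, with any number of trailing blanks. The machine states obey the conditions above. We do not require consecutive addresses to be consecutive numbers, or consecutive blocks to be related.

Call a property of words \emph{simple} if a nondeterministic finite automaton for its \emph{complement} can be built in polynomial time. The conjunction and the disjunction of two simple properties are simple. A property checked by a polynomial-size deterministic automaton is simple, and so is its negation. Being a pseudo code is simple: a wrong increment of an index is found by guessing the faulty bit, and everything else can be checked deterministically.

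\begin{lemma}\label{lem:code}
There is a simple property $\Phi$ of words $(w,\alpha,\beta)$ with three tracks, where $\alpha,\beta\in\{0,1\}^{|w|}$, such that $w$ is a path code iff $\forall\alpha\,\exists\beta\,\Phi(w,\alpha,\beta)$.
\end{lemma}
\begin{proof}
We view $\alpha$ and $\beta$ as sets of marked positions. A digit or a cell is marked at its last letter. Let $\Phi$ be the conjunction of three conditions.
\begin{enumerate}
\item The word $w$ is a pseudo code.
\item Suppose that $\alpha$ marks exactly two digits, in consecutive addresses of one block, and that they violate the following rule: their values differ iff all digits before the first one in its address have value $\mathbf{1}$. Then $\beta$ marks exactly one bit in each of their two indices. These bits are at the same offset and are different.
\item Suppose that $\alpha$ marks exactly two cells, in consecutive blocks with direction $d$ between them. Suppose also that the symbol of the second is not $next_d$ of the three symbols around the first. Then $\beta$ marks exactly one digit in each of the two cells. These digits have different values and equal indices.
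\end{enumerate}
Equality of two marked indices is simple, since an automaton can guess an offset where they differ. All other parts of conditions 2 and 3 are checked by deterministic automata of polynomial size. So $\Phi$ is simple.

A suitable $\beta$ exists in condition 2 iff the two indices differ, and in condition 3 iff the two addresses differ. No $\alpha$ satisfies the premises of both conditions. So $\forall\alpha\,\exists\beta\,\Phi$ says that $w$ is a pseudo code, that addresses are incremented correctly, and that cells with equal addresses in consecutive blocks obey $next_d$.
\end{proof}

\noindent\textbf{Construction of the \OPD.} Let $\mathcal{N}$ be a polynomial-size automaton without $\varepsilon$-moves that accepts the reversals of the words violating $\Phi$. The calls of $\cS$ are the letters of path codes. The internal letters are $\$$ and $\#$. The returns are the pairs $(a,b)\in\{0,1\}^{2}$. On a call $c$, the system may push either $(c,0)$ or $(c,1)$. So after a sequence $w$ of calls, the stack is $(w,\alpha)$ for a hidden $\alpha$.

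The states are those of $\mathcal{N}$ together with $q_0,m,e,e',f_L,f_R,t,t',ok,bad,idle$. All are environment states. The proposition $r$ holds in $e,f_L,f_R,t,bad$, and $p$ holds in $ok$. The transitions are as follows.
\begin{itemize}
\item The state $q_0$ reads only $\start$, and $m$ reads every other call. Both move to $m$ or to $e$. On the call $\forall$, the state $m$ may also move to $f_L$ or $f_R$.
\item The states $e$ and $e'$ move to $e'$ on calls other than $\start$, and to $ok$ on $\$$.
\item The state $f_d$ moves to $ok$ on the call $d$.
\item On $\$$, the state $m$ moves to $t$ or to an initial state of $\mathcal{N}$.
\item On $(a,b)$, the states $t$ and $t'$ can pop a symbol $(c,a)$ with the same bit $a$. They move to $ok$ if $c=\start$, and to $t'$ otherwise.
\item On $(a,b)$, a state of $\mathcal{N}$ pops any symbol $(c,a')$ and makes a transition of $\mathcal{N}$ on $(c,a,b)$. If $c=\start$ and the target is final, it may move to $bad$ instead.
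\item Every state except $q_0$ can move to $idle$ on every letter, for every stack symbol.
\end{itemize}
By the last item, $\cS$ is stable and has no terminal configuration.\vspace{0.15cm}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.} Write $(\alpha,\beta)^{R}$ for the sequence of returns that spells $(\alpha,\beta)$ backwards. Suppose that a strategy tree $T_U$ satisfies $\A\G(\neg r\vee\E\F p)$. Then it contains no run ending in $bad$. Let $W$ be the set of words of $U$ that consist of $\start$ followed by calls other than $\start$. The root has a child, so $\start\in W$. We obtain three facts.
\begin{itemize}
\item Because of $e$, each $w\in W$ is a prefix of some $w'\in W$ with $w'\$\in U$.
\item Let $w\in W$ and $w\$\in U$. For every $\alpha$, the configuration $(t,(w,\alpha))$ is reachable on $w\$$. It must reach $ok$, so $w\$(\alpha,\beta)^{R}\in U$ for some $\beta$. Since $bad$ is not reached, $\Phi(w,\alpha,\beta)$ holds. By Lemma~\ref{lem:code}, $w$ is a path code.
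\item Because of $f_L$ and $f_R$, if $w\in W$ ends with $\forall$, then $wL,wR\in W$.
\end{itemize}
So $W$ is the set of prefixes of a nonempty set of path codes, and it contains both continuations after each universal configuration. Since all computations halt, the machine accepts the input.

Conversely, take an accepting computation tree. For each code $w$ of one of its paths and each $\alpha$, choose $\beta$ with $\Phi(w,\alpha,\beta)$. Let $U$ consist of the finite prefixes of the words $w\$(\alpha,\beta)^{R}\#^{\omega}$. Then $T_U$ is a strategy tree, thanks to the transitions to $idle$. It contains no run ending in $bad$. Each of its runs ending in $e$, $f_L$, $f_R$ or $t$ extends within $T_U$ to a run ending in $ok$. So $T_U$ satisfies the formula.\qed

\subsection{The epistemic $\mu$-calculus}

The single-observer epistemic $\mu$-calculus extends the modal $\mu$-calculus with a modality $\K$ and its dual. We interpret it on the computation tree, with synchronous perfect recall: $\K\varphi$ holds at a run iff $\varphi$ holds at all runs with the same trace. Fixed-point variables may occur under $\K$ and its dual without restriction.

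\begin{theorem}\label{thm:epistemic}
Model checking \OPDS with visible stack content depth against the single-observer epistemic $\mu$-calculus with synchronous perfect recall is \EXP{3}-complete. Hardness holds for a fixed formula.
\end{theorem}
\begin{proof}
The logic is the $\mu$-calculus over two accessibility relations, so truth is characterized by the usual parity game on pairs of a run and a subformula \cite{EJ91}. Runs with the same trace and the same last configuration are bisimilar for both relations. We represent the trace by the configuration of the summary system of $\cS$, on the public track. We keep the stack of the last configuration on the private track. Temporal moves push and pop both tracks together. For $\K$, Adam selects a configuration by Lemma~\ref{lem:select}; for its dual, Eve does. Auxiliary states get a priority larger than all others. This is an overwriting game of exponential size, so Lemma~\ref{lem:conditions} gives the upper bound.

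For the lower bound, let $\cS$ have no system states. We claim that some strategy tree satisfies $\A\G(\neg r\vee\E\F p)$ iff the root of the computation tree satisfies
\[
\nu Y.\,\K\Bigl(\E\X Y\wedge\bigl(\neg r\vee\mu Y'.(Y\wedge(p\vee\E\X Y'))\bigr)\Bigr).
\]
The nodes of such a strategy tree form a post-fixed point. Conversely, the greatest fixed point is a union of classes of runs with equal traces. If it contains the root, then the runs all of whose prefixes belong to it form such a strategy tree. Theorem~\ref{thm:lower} now applies.
\end{proof}

\section{Pushdown module checking and the nesting of path quantifiers}\label{sec:frontier}

Reading the path quantifiers along a branch of the syntax tree of a formula gives a \emph{nesting word} in $\{\E,\A\}^{*}$. For example, the nesting words of $\A\G(\neg r\vee\E\F p)$ are $\A$ and $\A\E$. Let $P\subseteq\{\E,\A\}^{*}$ be \emph{subword-closed}, that is, closed under deleting letters. For a logic $\cL$, let $\cL[P]$ consist of the formulas of $\cL$ all of whose nesting words are in $P$.

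\begin{theorem}\label{thm:frontier}
Let $P$ be subword-closed. Consider \PMC against $\cL[P]$ for \OPDS with visible stack content depth, with the system and the formula as input.
\begin{enumerate}
\item If $\cL$ is \CTL or \CTLS, the problem is decidable iff $P\subseteq\A^{*}\cup\{\E,\A\E\}$.
\item If $\cL$ is $\CTL(\E\F,\A\G)$ or $\CTL(\E\F,\E\X,\A\G,\A\X)$, it is decidable iff $P\subseteq\A^{*}\cup\A^{*}\E\A^{*}$.
\end{enumerate}
\end{theorem}

We continue to work with the control problem, for which $\E$ and $\A$ are exchanged.

\subsection{Undecidability results}

\begin{proposition}\label{prop:undec}
The control problem is undecidable for the \CTL formulas whose nesting words are subwords of $\A\A$, and likewise for $\A\E$ and for $\E\E\A$. For $\A\A$, the modality $\A\G$ suffices.
\end{proposition}
\begin{proof}
As in \cite{ACM06,Boz11}, we pop the same stack along many branches. Let $\Lambda$ be a finite set, $b\in\Lambda$ and $f:\Lambda^{2}\rightarrow\Lambda$. Define a triangle of symbols $t(i,j)$, for $1\leq j\leq i$, by
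\[
t(i,1)=t(i,i)=b,\qquad t(i+1,j+1)=f(t(i,j),t(i,j+1))\quad(1\leq j<i).
\]
It is undecidable whether a given symbol $halt\neq b$ occurs in the triangle. To see this, take a deterministic Turing machine started on the blank tape, and let $f(b,b)$ be its initial head symbol. Let $f$ combine two adjacent configuration symbols into a pair, and map two adjacent pairs $(x,y),(y,z)$ to the symbol that replaces $y$ in the next configuration. In these rules $b$ counts as a blank, or as a pair of blanks. The interior of row $2k+3$ then lists the cells $-k,\ldots,k$ after $k$ moves.

We build an \OPD with one call $c$ and one return $\bar c$. Its traces are the prefixes of the words
\[
c^{i}\,\bar c^{\,i-j}\,?\,x\,\#^{\omega},\qquad 1\leq j\leq i,\quad x\in\Lambda\setminus\{halt\},\quad x=b\text{ if }j\in\{1,i\}.
\]
We say that such a word reads $x$ \emph{at $(i,j)$}. Only the states entered on $?$ are environment states. So a strategy tree amounts to a choice of nonempty sets $M(i,j)\subseteq\Lambda\setminus\{halt\}$ that equal $\{b\}$ on the border.

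While pushing, a run may secretly select a height $j\geq1$ on reaching it, and later a height $i>j$. It marks the stack symbols at heights $j$ and $j+1$. It also remembers whether it made zero, one or more pushes after reaching height $i$. These choices do not affect the available letters. A run with trace $c^{k}$ has the label $s_{k\bmod 2}$ if it has selected nothing, $m_{k\bmod 2}$ if it has selected only $j$, and $g$ if it has selected $i=k$. A run that has selected $j$ and $i$ gets the label $x^{1}$, $x^{2}$ or $x^{3}$ when it reads $x$ at $(i,j)$, $(i,j+1)$ or $(i+1,j+1)$, respectively. No other node is labeled.

For all $1\leq j<i$, each strategy tree has exactly one $g$-node that has selected $j$ and $i$. This node satisfies $\E\F x^{1}$ iff $x\in M(i,j)$, and similarly for $x^{2}$ and $x^{3}$. With $e,e'$ ranging over $\{0,1\}$, put
\begin{align*}
\varphi_{\A\A}&=\A\G\Bigl(\neg g\vee\bigwedge_{z\neq f(x,y)}(\A\G\neg x^{1}\vee\A\G\neg y^{2}\vee\A\G\neg z^{3})\Bigr),\\
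\varphi_{\A\E}&=\bigwedge_{z}\A\Bigl(\bigl(g\wedge\bigvee_{f(x,y)=z}(\E\F x^{1}\wedge\E\F y^{2})\bigr)\Rel\neg z^{3}\Bigr),\\
\varphi_{\E\E\A}&=\E\G\bigvee_{e}\Bigl(s_e\wedge\E\G\bigl(s_e\vee\bigvee_{e'}(m_{e'}\wedge\zeta_{e'})\bigr)\Bigr),\quad\text{where}\\
\zeta_{e}&=\bigwedge_{z\neq f(x,y)}\bigl(\A(m_{1-e}\Rel\neg x^{1})\vee\A(m_{1-e}\Rel\neg y^{2})\vee\A(m_{1-e}\Rel\neg z^{3})\bigr).
\end{align*}
The first formula says that $z=f(x,y)$ whenever $x\in M(i,j)$, $y\in M(i,j+1)$ and $z\in M(i+1,j+1)$.

The third formula says the same. Its outer path must follow the $s$-nodes. From the $s$-node of height $j-1$, the inner path must follow the $m$-nodes that have selected $j$. At an $m_e$-node, $\A(m_{1-e}\Rel\neg x^{1})$ holds iff the unique $g$-child satisfies $\A\G\neg x^{1}$, and similarly for the other two disjuncts.

The second formula says that each $z\in M(i+1,j+1)$ equals $f(x,y)$ for some $x\in M(i,j)$ and $y\in M(i,j+1)$. Indeed, each $z^{3}$-node has exactly one $g$-ancestor.

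By induction on the rows, each formula holds iff $M(i,j)=\{t(i,j)\}$ for all $i,j$. Such a strategy tree exists iff $halt$ does not occur in the triangle.
\end{proof}

The \OPD above is stable, and $\neg\varphi_{\A\A}$ is existential. So the decidability result for \ECTL in \cite{Boz11} needs its hypothesis that there are no system configurations.

\subsection{Decidability results}

\begin{theorem}\label{thm:exists}
For \OPDS with visible stack content depth, the control problem for $\exists$-guarded formulas is decidable.
\end{theorem}

The outer existential quantifiers choose finitely many runs, and these choices trigger guarded formulas. We cannot leave the choices to Eve in the game of Proposition~\ref{prop:win}, because she could make them depend on Adam's restarts. Instead, we describe the chosen runs in monadic second-order logic (\MSO), and use Proposition~\ref{prop:win} for everything that branches off them. We rely on the following consequence of Rabin's theorem.

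\begin{proposition}[\cite{Cou89,See91}]\label{prop:tw}
Given a number $k$ and an \MSO sentence over a finite signature of unary and binary relations, it is decidable whether the sentence has a countable model of tree-width at most $k$.
\end{proposition}

\noindent\textbf{Preliminary step: certificates.} Fix $\cS$ and a derivation of $\theta$ in the grammar of $\exists$-guarded formulas. Let $\Psi$ be the set of guarded formulas at which the derivation stops. We add a fresh initial state with one internal transition to the old one, and replace $\theta$ by $\E\X\theta$. Then no member of $\Psi$ is evaluated at the root. Let $m=|\theta|$.

A \emph{certificate} in $T_U$ consists of $m$ infinite paths from the root, not necessarily distinct, where each non-root position is marked with a subset of $\Psi$. It is \emph{truthful} if each marking formula holds in $T_U$ at the node that it marks. It is \emph{sufficient} if $\theta$ holds in the union of the $m$ paths when each member of $\Psi$ is read as an atom, true exactly where it is marked.

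A strategy tree satisfies $\theta$ iff it has a truthful and sufficient certificate. Such a certificate implies $\theta$, because $\theta$ is existential and positive in these atoms. Conversely, suppose that a formula $\theta'$ in the derivation holds at a node. By induction, it is witnessed by at most $|\theta'|$ paths through that node, marked with all true members of $\Psi$. The two base cases need one path, conjunction adds the numbers of paths, and the other rules need no new path.

We write certificates into the letters. Let $\Sigma_0$ be the alphabet of $\cS$. Let $\Sigma_1$ consist of the tuples $(a,e_1,\ldots,e_m)$ with $a\in\Sigma_0$, where each $e_i$ is blank or is a pair of an $a$-transition of $\cS$ and a subset of $\Psi$, and some $e_i$ is not blank. Such a tuple has the same kind as its \emph{underlying letter} $a$. Given $U$ and a certificate, we annotate each edge of $U$ on the trace of the $i$-th path with that path's transition and the mark of its target. This gives a tree $\widehat{U}\subseteq\Sigma_1^{*}\Sigma_0^{*}$.

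An \emph{outline} $O$ consists of a tree $B\subseteq\Sigma_1^{*}$ of legal words and a set of legal words in $B\Sigma_0$, called \emph{exits}, subject to three conditions.
\begin{itemize}
\item Distinct children of a node of $B$, including exits, have distinct underlying last letters.
\item For each $i$, the edges of $B$ where $e_i$ is not blank form one branch, and their transitions form a run of $\cS$. In particular, $B$ has at most $m$ branches.
\item The certificate formed by these runs and their marks is sufficient.
\end{itemize}
A tree $\widehat{U}\subseteq\Sigma_1^{*}\Sigma_0^{*}$ of legal words \emph{has outline $O$} if $\widehat{U}\cap\Sigma_1^{*}=B$ and $\widehat{U}\cap\Sigma_1^{*}\Sigma_0$ is the set of exits. The trees that have an outline are exactly the encodings of trees $U$ with a sufficient certificate in $T_U$.

Take the obligation system of Lemma~\ref{lem:translate} for $\Psi$, and let it read each letter of $\Sigma_1$ as its underlying letter. Add states $[i,q]$ for $1\leq i\leq m$. They have maximal rank, have no clauses, and are not accepting. If $e_i$ records a transition from $q$ to $q'$, then $[i,q]$ follows it into $[i,q']$, and also into $[\psi,q']$ for each $\psi$ in the recorded mark. Make $[str,q_0]$ and all $[i,q_0]$ initial, and call the result $\cA$.

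By Lemma~\ref{lem:translate}, an encoding $\widehat{U}$ is a solution after $\varepsilon$ iff $T_U$ is a strategy tree and the certificate is truthful. So we must decide whether some solution after $\varepsilon$ has an outline.\vspace{0.15cm}

\noindent\textbf{Good outlines.} Let $\Win$ and $\Sol$ refer to $\cA$ and the subalphabet $\Sigma_0$. For an outline $O$, a node $v\in B$ and $|\alpha|=h(v)$, we define two notions by induction on the rank. The configuration $(z,\alpha)$ is \emph{$O$-served at $v$} if each clause of $z$ has a member $z'$ such that $(z',\alpha)$ is $O$-fulfilled at $v$. It is \emph{$O$-fulfilled at $v$} if it has a run, starting at $v$, of one of two kinds:
\begin{itemize}
\item an accepting run along a branch of $B$, or
\item a finite run that ends at an exit $w$, in a configuration $(z',\alpha')$ with $\Win(w,z',\alpha')$.
\end{itemize}
In both cases, each configuration of the run at a node of $B$ must be $O$-served at that node.

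The outline is \emph{good} if $\Sol(w)$ holds for each exit $w$, if $\cA$ accepts no branch of $B$, and if for each $v\in B$ all configurations reachable on $v$ are $O$-served at $v$.

\begin{lemma}\label{lem:good}
An outline is good iff it is the outline of a solution after $\varepsilon$.
\end{lemma}
\begin{proof}
Let $\widehat{U}$ be a solution with outline $O$. For each exit $w$, the tree $w^{-1}\widehat{U}\subseteq\Sigma_0^{*}$ is a solution after $w$. If a witness in $\widehat{U}$ passes through $w$ in a configuration $(z',\alpha')$, then its remainder shows $\Win(w,z',\alpha')$. By induction on the rank, each configuration fulfilled by $v^{-1}\widehat{U}$, for $v\in B$, is therefore $O$-fulfilled at $v$. With (S1) and (S2), this shows that $O$ is good.

Conversely, let $O$ be good and let $w$ be an exit. There are finitely many configurations $(z,\alpha)$ of height $h(w)$. For each of them with $\Win(w,z,\alpha)$, choose a solution in $\Sigma_0^{*}$ after $w$ that fulfills it. There is at least one, because $\Sol(w)$ holds. Their union $V_w$ is a solution after $w$ that fulfills all these configurations.

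Put $\widehat{U}=B\cup\bigcup_w wV_w$. By induction on the rank, each configuration that is $O$-fulfilled at $v$ is fulfilled by $v^{-1}\widehat{U}$, since a run ending at an exit $w$ can be continued by a witness in $V_w$. This gives (S2) at the nodes of $B$. At the other nodes it holds because each $V_w$ is a solution. Every branch of $\widehat{U}$ lies in $B$ or passes through an exit, so (S1) holds too.
\end{proof}

We view an outline as a relational structure with universe $B$. It has an edge relation for each letter of $\Sigma_1$, and unary predicates that give the exits of each node. It also has a \emph{nesting edge} from $v$ to $vcw\bar c\in B$ whenever $c$ is a call, $w$ is well-matched and $\bar c$ is a return.

\begin{lemma}\label{lem:mso}
Good outlines are effectively \MSO-definable, and they have tree-width at most $2m+1$.
\end{lemma}
\begin{proof}
\MSO can say that a structure is a tree of legal words with the correct nesting edges. On each branch, every return must be matched to one earlier call, no two matched pairs may cross or share a call, and every call inside a matched pair must be matched.

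A stack content at $v$ is a labeling of the pending calls of $v$ by stack symbols. A run along a path from $v$ is a labeling of that path by consecutive transitions, in which each return pops the symbol attached to its matching call. So \MSO can quantify over configurations and runs. It can also define the configuration of a run at a later node, and express B\"uchi acceptance.

The conditions on outlines are therefore definable. For sufficiency, a node on the $i$-th path is represented by $i$ and a node $v$ of $B$. Two paths share that node iff their recorded transitions agree up to $v$. The usual translation of temporal formulas into \MSO then applies.

By Proposition~\ref{prop:win}, the predicates $\Win$ and $\Sol$ are definable at exits. One labels the path to the exit with the run of $\cD$, and its pending calls with the run of the finite automaton. The last letter of the exit is handled by a finite case distinction. Finally, the definition of $O$-serving unfolds into a finite formula, because there are finitely many ranks. This proves the first statement.

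For the tree-width, define a second tree on $B$. The parent $par(y)$ of $y=vcw\bar c$ is the source $v$ of its nesting edge. If $a$ is not a return, then $par(va)=v$. The bag of $v$ contains $v$, its parent if it has one, and the sets
\[
\{vw\bar c\in B\}\qquad\text{and}\qquad\{vcw\bar c\in B\},
\]
where $c$ ranges over calls, $\bar c$ over returns and $w$ over well-matched words. In each of these two sets no word is a prefix of another, so each has at most $m$ elements. Every edge and every nesting edge lies within a bag.

A node $y$ that does not end in a return occurs only in its own bag and in the bags of its children in the second tree. A node $y=vcw\bar c$ also occurs in the bag of $v$, and in the bags of the nodes $vcw'$ where $w'$ is a well-matched prefix of $w$. These last nodes form a path that starts at a child of $v$ in the second tree. So the bags containing $y$ are connected. We have a tree decomposition with bags of size at most $2m+2$.
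\end{proof}

Theorem~\ref{thm:exists} follows from Lemmas~\ref{lem:good} and~\ref{lem:mso} and Proposition~\ref{prop:tw}.\vspace{0.2cm}

\noindent\textbf{Proof of Theorem~\ref{thm:frontier}.} Let $P'$ be obtained from $P$ by exchanging $\E$ and $\A$. Then \PMC against $\cL[P]$ is the complement of the control problem for $\cL[P']$.

For part 1, every word outside $\E^{*}\cup\{\A,\E\A\}$ has $\A\A$, $\A\E$ or $\E\E\A$ as a subword. If $P'$ contains such a word, Proposition~\ref{prop:undec} applies. Otherwise, each formula of $\CTLS[P']$ is a positive Boolean combination of literals, formulas $\A\lambda$ with $\lambda$ in \LTL, and formulas $\E\lambda(\varphi_1,\ldots,\varphi_k)$. Each $\varphi_i$ is in \ECTLS or has the form $\A\lambda'$ with $\lambda'$ in \LTL. So the formula is $\exists$-guarded, and Theorem~\ref{thm:exists} applies.

For part 2, Proposition~\ref{prop:undec} applies if $\A\A\in P'$. Otherwise, every subformula that starts with $\A$ has the form $\A\G\chi$ or $\A\X\chi$ with $\chi$ existential, and is guarded. The whole formula is built from these subformulas and literals by $\wedge$, $\vee$, $\E\X$ and $\E\F$. So it is $\exists$-guarded, and Theorem~\ref{thm:exists} applies.\qed

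\section{Conclusion}

Visible stack content depth is enough to decide module checking and control for possibility properties, even in combination with \LTL requirements on the controlled system. Among the fragments defined by the nesting of path quantifiers, Theorem~\ref{thm:frontier} shows exactly how far decidability extends. Two complexity questions remain. For guarded \CTLS formulas given as input, the control problem is \EXP{3}-hard and in \EXP{4}. For $\exists$-guarded formulas we have proved only decidability, and we do not know whether the program complexity is still in \EXP{3}.

\end{document}
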